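# The Round Complexity of Boosting under Arbitrary Convex Distribution Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality between boosting and online learning turns regret bounds into boosters whose distributions lie in a prescribed convex set, but these boosters can be far from optimal. We determine the optimal number of rounds for every convex constraint, for hypotheses normalized in the Euclidean norm. It is the sequential fat-shattering dimension of the constraint set, up to a constant factor in the edge and a dimension-free polylogarithmic factor. The same quantity characterizes the deterministic oracle complexity of Lipschitz convex minimization over every compact convex Euclidean domain. The ordinary fat-shattering dimension can be almost quadratically smaller.

## 1 Introduction

A booster repeatedly chooses a distribution over the training examples, obtains a hypothesis with edge $\gamma$ on it, and finally takes a weighted vote. Applications often restrict the distributions to a convex set $K$. They may have to be smooth, to be mixtures of given datasets, or to respect a ranking of the examples by reliability. Naghibi and Pfister [1] proposed mirror ascent (MABoost) as a general method for such problems, building on the duality with online learning [2]. They asked which guarantees are possible under a customized distribution. We study the quantitative form of this question: how many rounds does the constraint $K$ require?

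Two mechanisms give upper bounds. Regret minimization gives about $R^2/\gamma^2$ rounds for a set of diameter $R$. Cutting-plane methods give $O(d\log(R/\gamma))$ rounds in dimension $d$. Both are optimal for some sets [3], but neither is optimal in general.

The corresponding question in optimization asks for the oracle complexity of a general domain. Srebro and Sridharan [4] bounded it from below by the fat-shattering dimension. The closest earlier work is by Martínez-Rubio, Bullins, Guzmán and Molina [5], which we describe from memory and do not use in any proof. They obtain faster rates for pairs of $\ell_p$ balls, including $\tilde O(1/T)$ for the $\ell_1$ ball with Euclidean gradients. Their tool is an online game whose value they relate to the sequential fat-shattering dimension of [6]. To our knowledge, no matching upper and lower bounds were known for general convex sets. Such bounds must cover every rate from $\log(1/\gamma)$ to $1/\gamma^2$.

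### 1.1 Our Results

Let $T(K,\gamma)$ be the optimal number of rounds, and let $S(K,\gamma)$ be the sequential fat-shattering dimension. Theorem 1 states that
$$1+S(K,\gamma)\le T(K,\gamma)\le C\big(1+S(K,\gamma/1280)\big)\ln^8(2R/\gamma).$$
It assumes no symmetry, no bound on the dimension, and no regularity of $S(K,\cdot)$. Since $S$ measures the number of mistakes in online prediction, boosting corresponds to mistake bounds rather than to regret.

Theorem 2 gives the same characterization for Lipschitz convex minimization with an exact first-order oracle. Theorem 3 shows that the lower bound of [4] can be off by almost a square.

The upper bound applies to ordinary $[-1,1]$-valued hypotheses. For instance, bounded monotone weights need only $\tilde O(\gamma^{-2/3})$ rounds. All our results count oracle calls, and we do not claim an efficient implementation.

## 2 Preliminaries

Let $(z_i,a_i)$, $1\le i\le N$, be the training examples, with $a_i\in\{\pm1\}$. The edge of a real-valued hypothesis $h$ on a distribution $w$ is $\sum_i w_ia_ih(z_i)$. We normalize hypotheses by requiring that the $N$ margins $a_ih(z_i)$ have standard deviation at most 1. This includes all $[-1,1]$-valued hypotheses, and it is the geometry of the quadratic version of MABoost.

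**Definition 1 (Round complexity).** *Let $K$ be a compact convex set of distributions. In each round the booster chooses $w\in K$ and receives an arbitrary normalized hypothesis with edge at least $\gamma$ on $w$. Then $T(K,\gamma)$ is the least number of rounds that guarantees a convex combination with positive edge on every member of $K$.*

For example, if $K$ consists of all distributions with $w_i\le 1/(\epsilon N)$, such a combination has training error below $\epsilon$.

We identify $w$ with $\sqrt N\,w$. The edges of normalized hypotheses are then exactly the 1-Lipschitz affine functions on $K$. From now on, $K$ may be any nonempty compact convex set in a Euclidean space, and $R\ge\gamma$ bounds its diameter. A *test* is a vector of norm at most 1. The symbol $\lesssim$ hides absolute constants.

**Definition 2 (Shattering).** *Label each internal node of a complete binary tree by a test $u$ and a threshold $s$. The tree is $\alpha$-shattered if every path $\varepsilon\in\{\pm1\}^n$ has a witness $x\in K$ with $\varepsilon_t(u_t\cdot x-s_t)\ge\alpha$ at each of its nodes. The largest such depth $n$ is $S(K,\alpha)$. The fat-shattering dimension $F(K,\alpha)$ is defined in the same way, with labels depending only on the depth.*

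**Definition 3 (Survival).** *A set $V\subseteq K$ survives 0 rounds if it is nonempty. It survives $t$ rounds if for every $w\in K$ there is a test $u$ such that*
$$V[w,u]=\{x\in V:\ u\cdot(w-x)\ge\gamma\}$$
*survives $t-1$ rounds.*

**Lemma 1.** *The largest number of rounds that $K$ survives is $T(K,\gamma)-1$. Moreover,*
$$S(K,\gamma)\le T(K,\gamma)-1\le R^2/\gamma^2.$$

In Lemmas 2–5 and the proof of Theorem 1, we translate and rescale so that $0\in K$ and $\gamma=1280$. We put
$$L=\ln R,\qquad S=S(K,1),\qquad k=5SL+1.$$
For a subspace $E$, we write $S_E(\alpha)$ and $F_E(\alpha)$ for the two dimensions when only tests orthogonal to $E$ are allowed.

A *predictor* receives tests one at a time and outputs a number after each, without feedback. The next lemma is a form of the sequential covering bound of [6].

**Lemma 2.** *For $\alpha\ge1$ there is a family of at most $R^{5S_E(\alpha)}$ predictors with the following property. For every $x\in K$ and every sequence of at most $R^3$ tests $u_t\perp E$, one of them predicts every $u_t\cdot x$ within $2\alpha$.*

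We also use the entropy theorem of Mendelson and Vershynin, applied to the functions $u\mapsto u\cdot x/R$.

**Lemma 3** [7, Theorem 1]**.** *There is an absolute constant $c_0\in(0,1]$ such that, for every distribution $\mathcal D$ on tests orthogonal to $E$ and every $0<\beta<R$, the set $K$ has a $\beta$-cover in $L_2(\mathcal D)$ of log-cardinality $\lesssim F_E(c_0\beta)\ln(2R/\beta)$.*

For $\beta\ge R$, the single point $0$ is such a cover.

## 3 Optimal Boosting under a Convex Constraint

The following booster is optimal by the proof of Lemma 1. The difficulty is to bound its number of rounds.

**Algorithm 1.** Start with $V=K$. While $V$ is nonempty:

- (a) Let $t$ be the largest number of rounds that $V$ survives. Choose $w\in K$ such that no set $V[w,u]$ survives $t$ rounds.
- (b) Call the weak learner on $w$. Let $u$ be the linear part of the edge function of its answer.
- (c) Replace $V$ by $V[w,u]$.

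Output the convex combination of the answers that maximizes the minimum edge over $K$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every compact convex $K$ of diameter at most $R$ and every $0<\gamma\le R$,*
$$1+S(K,\gamma)\le T(K,\gamma)\le C\big(1+S(K,\gamma/1280)\big)\ln^8(2R/\gamma).$$

The proof uses three more lemmas. All lemmas other than the cited Lemma 3 are proved in the Supplement. The first converts a successful adversary into a martingale.

**Lemma 4.** *If $K$ survives $T$ rounds, there is a finite probability tree of depth $T$ with a point of $K$ at each leaf and a test at each non-root node, such that the following holds. Let $X$ be the point reached by a random path, $u_t$ the test at step $t$, and $w_t$ the conditional mean of $X$ after $t$ steps. Then always*
$$\Delta_t:=u_t\cdot(w_{t-1}-X)\ge\gamma/2.$$

The second says that convexity forces the dimension to decay with the scale, once a small subspace is ignored.

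**Lemma 5.** *There is a subspace $E$ with $\dim E\lesssim kL$ such that $S_E(\alpha)\lesssim kL^4/\alpha$ for all $\alpha\ge1$.*

**Lemma 6.** *If each pair $(J_t,J'_t)\in[0,1]^2$ is exchangeable given the past, then $\mathbb E\exp\big(0.4\sum_t(J_t-2J'_t)\big)\le1$.*

*Proof of Theorem 1.* The lower bound is in Lemma 1. For the upper bound, suppose that $K$ survives $T\ge1$ rounds, so $T\le R^2$. Take the tree of Lemma 4 and the subspace $E$ of Lemma 5.

At each step, also draw an independent *ghost* child of the current node. The quantity $u\cdot(w_{t-1}-X)$ is positive for the real child, but has mean zero for the ghost. We will approximate these quantities using short messages, and then show that a short message cannot tell real children from ghosts for long.

**Step 1: one scale.** The *gap* of a child is the conditional mean of $\Delta_t$ given that the path enters it. Gaps lie in $[640,R]$. Choose $\delta\ge640$ such that the path contains, in expectation, $n_a\ge T/(2L)$ children with gap in $[\delta,2\delta)$. Call all children with such a gap *active*.

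Let $M=C_1L^4$, where $C_1$ is a large absolute constant. If $n_a<5ML\dim E$, then $T\lesssim kL^7\lesssim(1+S)L^8$ and we are done. Assume otherwise.

**Step 2: regression on earlier tests.** We use online ridge regression and its standard determinant bound [8]. With $P$ denoting orthogonal projection, put
$$\phi(u)=3R\,P_Eu+P_{E^\perp}u,\qquad \phi_s=\phi(u_s),\qquad A_t=MI+\sum_{s\le t,\ s\text{ active}}\phi_s\phi_s^\top .$$
The *leverage* of a child at step $t$ with test $u$ is $\phi(u)^\top A_{t-1}^{-1}\phi(u)$. Write $\mathrm{lev}_t$ for that of the real child.

The determinant of a positive definite matrix is at most the product of the determinants of its blocks on $E$ and $E^\perp$. Hence
$$\sum_{t\text{ active}}\ln(1+\mathrm{lev}_t)=\ln\det(A_T/M)\le5L\dim E+\frac{\#\{t\text{ active}\}}M,$$
and therefore
$$\mathbb E\sum_{t\text{ active}}\ln(1+\mathrm{lev}_t)\le 2n_a/M.\tag{1}$$

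Call a child *good* if it is active and its leverage is at most $8/M$. An active step that is not good contributes at least $4/M$ to the sum in (1). So the expected number $n$ of good real children is at least $n_a/2$. The expected number of good ghosts is also $n$.

For a good child at step $t$, define
$$c_s(u)=\phi_s^\top A_{t-1}^{-1}\phi(u),\qquad g=u-\sum_sc_s(u)u_s,$$
where $s$ ranges over the earlier active steps. Then $\phi(g)=MA_{t-1}^{-1}\phi(u)$, whose squared norm is at most $M\cdot 8/M=8$. Consequently $|P_{E^\perp}g|\le3$ and $|P_Eg\cdot X|\le1$. Also,
$$u\cdot(w_{t-1}-X)=\Big[u\cdot w_{t-1}-\sum_sc_s(u)\,u_s\cdot w_{s-1}\Big]-g\cdot X+\sum_sc_s(u)\Delta_s.\tag{2}$$
The bracket is determined by the past and the child.

**Step 3: each earlier test is used little.** For active $s$, put
$$\ell_s=\phi_s^\top A_s^{-1}\phi_s=\frac{\mathrm{lev}_s}{1+\mathrm{lev}_s}\le\ln(1+\mathrm{lev}_s).$$
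Let $\kappa_s$ be the sum of $c_s(u)^2$ over all later good children that are drawn, real or ghost. By Cauchy–Schwarz, each term is at most $\ell_s$. For an active real child, the Sherman–Morrison formula gives
$$\frac{c_s(u_t)^2}{1+\mathrm{lev}_t}=\phi_s^\top(A_{t-1}^{-1}-A_t^{-1})\phi_s.$$
By telescoping, the good real children contribute at most $2\ell_s$ in total.

Apply Lemma 6 to the ghost and real terms divided by $\ell_s$. It gives $\kappa_s\le\ell_s(6+W_s)$, where $\Pr[W_s>y]\le e^{-0.4y}$ for $y\ge 0$, conditionally on the first $s$ steps. Under the same conditioning, $\Delta_s$ has mean at most $2\delta$, and always $\Delta_s\le R$. Thus the conditional mean of $\Delta_s\kappa_s$ is at most
$$\ell_s\big[2\delta(6+2.5L)+R\,\mathbb E(W_s-2.5L)_+\big]\lesssim L\delta\,\ell_s.$$
Together with (1), this yields
$$\mathbb E\sum_{s\text{ active}}\Delta_s\kappa_s\lesssim L\delta n/M.\tag{3}$$

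**Step 4: short messages.** Let $Z_t$ equal $u\cdot(w_{t-1}-X)$ for the real child if that child is good, and 0 otherwise. Define $Z'_t$ in the same way for the ghost. Both are bounded by $R$ in absolute value, and
$$Z_t\ge0,\qquad\sum_t\mathbb EZ_t\ge n\delta,\qquad\mathbb EZ'_t=0.\tag{4}$$

Fix $\lambda\ge64$ and put $\tau=\lambda\sqrt M$. A *message* $\omega$ consists of:

- a predictor from Lemma 2, for $E$ and $\alpha=\lambda/64$;
- multiples $\hat\Delta_1,\dots,\hat\Delta_T$ of $\tau$ in $[0,R+\tau]$.

A message defines estimates $\hat Z_t,\hat Z'_t$ as follows. A child that is not good receives the estimate 0. For the good children among the two drawn, feed $P_{E^\perp}g/3$ to the predictor, in a fixed order on the children and only once if they coincide. Then evaluate (2), replacing $g\cdot X$ by three times the prediction and $\Delta_s$ by $\hat\Delta_s$. For each fixed message, $(\hat Z_t,\hat Z'_t)$ is exchangeable given the past.

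Define the length of a message by
$$|\omega|=5L\,S_E(\lambda/64)+5L\cdot\#\{s:\hat\Delta_s\ne0\}.$$
Then $\sum_\omega e^{-|\omega|}\le(1+2R^{-4})^T\le e^{2/R^2}$.

After the whole path and all ghosts are drawn, choose a random message $\Omega$. Its predictor is one that is accurate for $X$ on the realized sequence of tests. For active $s$, round $\Delta_s$ to a neighbouring multiple of $\tau$, independently and without bias. For other $s$, set $\hat\Delta_s=0$. A rounded value is nonzero with probability at most $\Delta_s/\tau$, so Lemma 5 gives
$$\mathbb E|\Omega|\lesssim\frac{kL^5}\lambda+\frac{L\delta n}\tau.\tag{5}$$

Let $e_t$ be the event that one of the two estimates at step $t$ errs by more than $\lambda/4$. Replacing $g\cdot X$ causes an error of at most $6\lambda/64+1\le\lambda/8$. Each rounding has variance at most $\tau\Delta_s$. By Chebyshev's inequality and (3),
$$\sum_t\Pr[e_t]\le\frac{64\tau}{\lambda^2}\,\mathbb E\sum_{s\text{ active}}\Delta_s\kappa_s\lesssim\frac{L\delta n}{\lambda\sqrt M}.\tag{6}$$

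**Step 5: comparing real children and ghosts.** Let $I$ be an interval. Apply Lemma 6 to each fixed message, sum with weights $e^{-|\omega|}$, and use Jensen's inequality. For the estimates given by $\Omega$, this yields
$$\sum_t\Pr[\hat Z_t\in I]\le2\sum_t\Pr[\hat Z'_t\in I]+2.5\,\mathbb E|\Omega|+5/R^2.$$
The same holds with real children and ghosts exchanged.

Use the first version with $I=[3\lambda/4,\infty)$ and the second with $I=(-\infty,-3\lambda/4]$. Since $Z_t\ge0$, we obtain
$$\sum_t\Pr[Z_t\ge\lambda]\le2\sum_t\Pr[Z'_t\ge\lambda/2]+b(\lambda),\qquad\sum_t\Pr[Z'_t\le-\lambda]\le b(\lambda),\tag{7}$$
where, by (5) and (6),
$$b(\lambda)\lesssim\frac1\lambda\Big(kL^5+\frac{L\delta n}{\sqrt M}\Big).$$

Integrate (7) from $\delta/10\ge64$ to $R$, and let $B$ be the integral of $b$. The range below $\delta/10$ contributes at most $n\delta/10$ to each sum of expectations. Therefore
$$\sum_t\mathbb EZ_t\le\frac{n\delta}{10}+4\sum_t\mathbb E(Z'_t)_++B,\qquad\sum_t\mathbb E(Z'_t)_-\le\frac{n\delta}{10}+B.$$
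By (4), the positive and negative parts of $Z'_t$ have equal means. Hence $n\delta\le n\delta/2+5B$, that is,
$$n\delta\le10B\lesssim kL^6+\frac{L^2}{\sqrt M}\,n\delta.$$
For large $C_1$ the last term is absorbed on the left. Thus $n\lesssim kL^6$, and $T\le4Ln\lesssim(1+S)L^8$. ∎

**Observations.** The lower bound also holds for randomized boosters, because the weak learner answers the realized query. Running Algorithm 1 with parameter $\nu<\gamma$ gives a vote with edge above $\gamma-\nu$ throughout $K$, so Theorem 1 also covers margin maximization.

### 3.1 Shape-Constrained Boosting

Let $\mathcal N(K,r)$ be the Euclidean covering number of $K$.

**Corollary 1.** *For every $r>0$, we have $S(K,\alpha)\le4\big(\ln\mathcal N(K,r)+r^2/\alpha^2\big)$. In particular, if $\ln\mathcal N(K,r)\lesssim r^{-p}$, then $T(K,\gamma)=\tilde O\big(\gamma^{-2p/(p+2)}\big)$.*

Suppose the weights must respect a ranking, so that $w_1\le\dots\le w_N\le2/N$. Bounded monotone functions have $p=1$ [9, Theorem 2.7.5]. Thus $\tilde O(\gamma^{-2/3})$ rounds suffice for every $N$, whereas the analysis of MABoost gives order $\gamma^{-2}$.

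This exponent is optimal for normalized hypotheses. Take a density on $2n$ equal blocks that rises by $1/(2n)$ from each block to the next. Each of the $n$ disjoint pairs of consecutive blocks can be perturbed independently by $(-\theta,\theta)$, with $|\theta|\le1/(4n)$. So $K$ contains an $n$-dimensional cube of half-side $n^{-3/2}/4$, and $S(K,n^{-3/2}/4)\ge n$.

### 3.2 Combining Datasets

Let $K$ be the convex hull of $m$ points. Maurey's sampling argument gives $\ln\mathcal N(K,r)\lesssim R^2\ln m/r^2$. By Corollary 1,
$$S(K,\alpha)\lesssim R\sqrt{\ln m}/\alpha.\tag{8}$$
For example, consider $m$ overlapping datasets, each containing a constant fraction of the examples. A vote with positive edge on all of them can be found in $\tilde O(\sqrt{\ln m}/\gamma)$ rounds, using only their mixtures. This recovers the type of rate found in [5].

### 3.3 Exact Weak Learners and Convex Optimization

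The weak learner of Definition 1 may withhold its best hypothesis. A first-order oracle is more informative, since its values and subgradients must come from one convex function. Let $Q(K,\gamma)$ be the number of first-order queries in $K$ that a deterministic method needs to minimize every 1-Lipschitz convex function over $K$ within $\gamma$.

**Theorem 2.** *There is an absolute constant $c>0$ such that*
$$\frac{c\,S(K,16\gamma)}{\ln^2(2R/\gamma)}-1\le Q(K,\gamma)\le T(K,\gamma).$$
*The lower bound also holds for deterministic boosters whose weak learner maximizes the edge over a fixed, unknown class.*

Together with Theorem 1, this characterizes $Q$ for every compact convex Euclidean domain.

### 3.4 Necessity of the Sequential Dimension

Minimizing a fixed function is an offline problem. Nevertheless, the offline dimension $F$ cannot replace $S$.

**Theorem 3.** *For every $n\ge2$ there is a centrally symmetric compact convex set $K_n$ of diameter $2\sqrt n$ such that*
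$$T(K_n,1)>n,\qquad 1+Q(K_n,1/16)\gtrsim n/\ln^2n,$$
*while $F(K_n,\alpha)\lesssim\sqrt{n\ln(n/\alpha)}/\alpha$ for all $0<\alpha\le1$.*

## 4 Conclusion and Discussion

In Euclidean geometry, constrained boosting, deterministic convex minimization and online prediction have the same complexity on every convex set, up to constants in the scale and polylogarithmic factors. The upper bound combines two facts. Convexity makes the dimension decay with the scale outside a small subspace, and regression on earlier hypotheses removes that subspace.

Three questions remain open. First, for $[-1,1]$-valued hypotheses our upper bound is valid but not always tight: on the full simplex, entropic updates do better. Step 2 is where the proof relies on Euclidean geometry, since it needs the regression residual to be a bounded test. Second, we do not know an efficient booster that attains Theorem 1. Third, the lower bound in Theorem 2 is proved only for deterministic methods.

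## References

[1] T. Naghibi and B. Pfister. A boosting framework on grounds of online learning. NIPS, 2014.

[2] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. COLT, 1996.

[3] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Manuscript, 2012.

[5] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026. (Cited from memory.)

[6] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

[7] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*, Chapter 11. Cambridge University Press, 2006.

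[9] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[10] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*, Chapter 2. Cambridge University Press, 1989.

[11] D. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy*, 2021.

## Supplement

### Proof of Lemma 1

Suppose the booster moves from $w$ to the projection of $w-\gamma u$ onto $K$. Its squared distance to every point of $V[w,u]$ falls by at least $\gamma^2$. So $K$ survives at most $R^2/\gamma^2$ rounds. Let $t^*$ be the largest number that it survives.

Algorithm 1 empties $V$ within $t^*+1$ rounds. A removed point has positive edge under the hypothesis that removed it. By compactness and the minimax theorem, some convex combination then has positive edge throughout $K$.

Conversely, a weak learner can use the tests of Definition 3 and answer with the edge function $x\mapsto\gamma+u\cdot(x-w)$. After $t^*$ rounds, some point has nonpositive edge under all its answers. Hence $T(K,\gamma)=t^*+1$.

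Finally, take a $\gamma$-shattered tree. At a node $(u,s)$, if $u\cdot w\ge s$, answer $u$ and enter the negative branch. Otherwise answer $-u$ and enter the positive branch. All witnesses in the chosen branch are retained, so $t^*\ge S(K,\gamma)$. ∎

### Proof of Lemma 2

Maintain a set $V$, initially $K$. Given a test $u$, partition $V$ according to the bin $[2\alpha q,2\alpha(q+1))$ that contains $u\cdot x$. Two nonadjacent parts cannot both have the same sequential dimension as $V$, since joining their trees would give a deeper one. So all parts of full dimension lie in two adjacent bins. Predict the common endpoint of these bins.

If this prediction errs by more than $2\alpha$, restricting $V$ to the correct bin lowers its dimension. Hence at most $S_E(\alpha)$ corrections are needed. Define one predictor for each list of at most $S_E(\alpha)$ pairs (time, bin). At a listed time, it outputs the centre of the listed bin and restricts $V$ to that bin. There are at most $(1+R^3(R+2))^{S_E(\alpha)}\le R^{5S_E(\alpha)}$ lists. ∎

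### Proof of Lemma 4

We use a fixed-point argument of the kind familiar from calibration [11]. We show by induction on $t$ that every $V$ surviving $t$ rounds has such a tree of depth $t$, with all leaf points in $V$. For $t=0$, take any point of $V$.

For $t>0$, cover $K$ by finitely many open balls of radius $\gamma/2$ with centres $w^i\in K$. Let $\pi_i$ be a continuous partition of unity subordinate to these balls. For each $i$, choose $u^i$ such that $V[w^i,u^i]$ survives $t-1$ rounds. Take its tree, and let $y^i\in K$ be the mean leaf point.

By Brouwer's theorem, some $w\in K$ satisfies $w=\sum_i\pi_i(w)y^i$. Attach subtree $i$ with probability $\pi_i(w)$ and test $u^i$, omitting those of probability zero. The new tree has mean $w$. For every leaf point $x$ of subtree $i$,
$$u^i\cdot(w-x)\ge\gamma-|w-w^i|\ge\gamma/2.\qquad∎$$

### Proof of Lemma 5

We first bound $F_E$, and then pass to $S_E$.

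**Part 1: a shattered set gives an almost linear cube.** This adapts Pisier's argument for the Rademacher projection [10]. Put
$$K'=(K-K)/2,\qquad d=\lceil\log_2R\rceil+1,\qquad D=2d\le4L.$$
Suppose the fixed tests $g_1,\dots,g_j$ are $\alpha$-shattered. We claim that there are vectors $v_1,\dots,v_j$ with the following properties:

- $g_i\cdot v_l=\alpha\,\mathbf 1\{i=l\}$;
- for uniform signs, the root-mean-square distance from $D^{-1}\sum_i\varepsilon_iv_i$ to $K'$ is at most $1/2$.

Subtracting the witnesses of opposite sign patterns shows that $K'$ shatters these tests with zero thresholds. By separation, its convex image under the tests contains $[-\alpha,\alpha]^j$. Choose $x(\varepsilon)\in K'$ with $g_i\cdot x(\varepsilon)=\alpha\varepsilon_i$, and let $v_i$ be the degree-one Fourier coefficients of $x$. The first property follows.

The multilinear extension of $x$ satisfies
$$x(\rho\varepsilon)=\sum_l\rho^lx^{=l}(\varepsilon)\in K'\qquad(|\rho|\le1),$$
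where $x^{=l}$ is the part of degree $l$. Bernstein's inequality gives $|p'(0)|\le D\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $d$. By Hahn–Banach, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $D$, with $\int p\,d\mu=p'(0)$ for these polynomials.

The point $D^{-1}\int x(\rho\varepsilon)\,d\mu(\rho)$ lies in $K'$, and differs from $D^{-1}x^{=1}(\varepsilon)$ only in degrees above $d$. By Parseval, the root-mean-square difference is at most $2^{-d}R\le1/2$. This proves the claim.

**Part 2: choosing $E$.** Fix $4D\le\alpha\le R$, and put $m=\lfloor\alpha/(4D)\rfloor$ and $j=\lfloor3k/m\rfloor+1$. Repeatedly choose a block of $j$ tests that is $\alpha$-shattered and orthogonal to all vectors $v$ obtained so far, and apply Part 1 to it.

Suppose we obtain $b\le m$ blocks. Consider
$$Y(\varepsilon)=\frac1{mD}\sum_{a\le b}\ \sum_{i\le j}\varepsilon_{a,i}v_{a,i}.$$
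Its root-mean-square distance from $K'$ is at most $1/2$. So at least three quarters of the sign arrays give points within distance 1 of $K'$. By Lemma 2, applied to pairs of points of $K$, the values of these points on the $jb\le R^3$ tests are covered within 3 by $R^{10S}$ vectors.

For two different sign arrays, consider the last block in which they differ. A test in that block separates their points by $2\alpha/(mD)\ge8$. Hence $\frac34\,2^{jb}\le R^{10S}$, which gives $jb\le3k$.

Since $jm>3k$, the construction stops before $m$ blocks. The span $E_\alpha$ of its vectors has dimension at most $3k$, and
$$F_{E_\alpha}(\alpha)\le3k/m\lesssim kL/\alpha.$$
Let $E$ be the sum of the $E_\alpha$ over the powers of two in $[4D,R]$. For $\alpha\lesssim L$, use $F_E(\alpha)\le S$. We conclude that $\dim E\lesssim kL$ and
$$F_E(\alpha)\lesssim kL/\alpha\qquad\text{for all }\alpha\ge1.\tag{9}$$

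**Part 3: the sequential bound.** Take an $\alpha$-shattered tree of depth $n\ge1$ with tests orthogonal to $E$. If $c_0\alpha<100L$, the bound $n\le S$ suffices. Otherwise, let $m$ be the largest power of two not exceeding $c_0\alpha/(100L)$.

Draw $m$ independent uniform paths, with witnesses $X_1,\dots,X_m$. Together they have $mn$ bits of entropy. We show how to encode them. For a dyadic interval $I\subseteq\{1,\dots,m\}$, let $Y_I\in K$ be the average of its witnesses, and let $Y$ be the average of all of them. Let $\mathcal D$ be the law of the test at a uniform depth of a uniform path. The encoding has three parts.

First, specify a predictor that estimates the values of $Y$ within 2 on the $mn\le R^3$ tests, listed path by path. By Lemma 2, this costs $O(k)$ bits.

Second, for each proper dyadic interval $I$, specify a point $y_I$ close to $Y_I$ from a fixed $L_2(\mathcal D)$ cover of radius
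$$\beta_I=\frac{\alpha}{100L|I|}.$$
We have $c_0\beta_I\ge1$. By Lemma 3 and (9), this costs $O(kL^2/\beta_I)$ bits. The total is $O(kL^2)$ for each interval length, and $O(kL^3)$ overall.

The paths are decoded in order. At a node $(u,s)$ of path $j$, use
$$u\cdot X_j=m\,u\cdot Y-\sum_{i<j}u\cdot X_i-\sum_I|I|\,u\cdot Y_I,$$
where at most $\log_2m\le1.5L$ dyadic intervals partition $\{j+1,\dots,m\}$. The earlier witnesses are already known. Replace $u\cdot Y$ by its prediction and $Y_I$ by $y_I$, and guess the next sign by comparing the result with $s$.

The first replacement errs by at most $2m\le\alpha/2$. Path $j$ is independent of each $Y_I$ in the sum. So, averaged over the depth, the second replacement has expected absolute error at most $\sum_I|I|\beta_I\le0.015\alpha$. By Markov's inequality, the expected fraction of wrong guesses is at most $0.03$.

Third, specify which guesses are wrong, so that each is corrected before decoding continues. By subadditivity and concavity of entropy, this pattern has entropy at most $mn/2$ bits.

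The three parts determine all the paths, so $mn/2\lesssim kL^3$. Since $m\gtrsim\alpha/L$, we get $n\lesssim kL^4/\alpha$. ∎

### Proof of Corollary 1

Take an $\alpha$-shattered tree of depth $n$. For a given path, start a perceptron $w$ at a cover point within $r$ of the witness. Predict each sign by comparing $u_t\cdot w$ with $s_t$, and add $\alpha\varepsilon_tu_t$ after a mistake. Each mistake lowers the squared distance to the witness by at least $\alpha^2$.

The cover point and the positions of the mistakes determine the path. Hence
$$2^n\le\mathcal N(K,r)\sum_{i\le r^2/\alpha^2}\binom ni\le\mathcal N(K,r)\,2^{r^2/\alpha^2}(3/2)^n.$$
This proves the first claim. For the second, take $r=\gamma^{2/(p+2)}$ and apply Theorem 1. ∎

### Proof of Theorem 2

For the upper bound, run Algorithm 1 with subgradients as the tests. A minimizer $x^*$ is removed at some query $w$, and there $f(w)-f(x^*)\le u\cdot(w-x^*)<\gamma$. Output the best query.

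For the lower bound, rescale so that $16\gamma=1$. Put $n=S(K,1)\le R^2$ and $L=\ln(2R)$, and assume $n\ge1$. Count the output as a last query, and translate so that the first query is 0. We defeat any method that uses $q\le cn/L^2$ queries $w_1,\dots,w_q$.

Let $\beta=1/(32n)$. Starting from the $2^n$ witnesses of a shattered tree, we maintain a shrinking set $V$ of witnesses. After query $t$, we construct a test $g_t$ with
$$|g_t\cdot w_s|\le\beta\quad(s\le t),\qquad g_t\cdot x\le-1/4\quad(x\in V).\tag{10}$$
We also maintain *pinned* tests $u_1,\dots,u_j$ and numbers $b_i$ such that $|u_i\cdot x-b_i|\le1/(4n)$ on $V$. After query $t$, we use the norm
$$\|v\|_t^2=|v|^2+\beta^{-2}\sum_{s\le t}(v\cdot w_s)^2.$$

Suppose $|V|\ge2$ and $j<n$. Following the more populated child down the tree, we find a node whose two branches each contain at least $|V|/(2n)$ members of $V$. Let $u$ be its test. Choose $g=u-\sum_ic_iu_i$ to minimize $\|g\|_t^2+|c|^2$.

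- *Success: the minimum is at most 3.* On $V$, the function $\sum_ic_iu_i\cdot x$ is within $\sqrt{3n}/(4n)\le1/2$ of a constant. The values of $u\cdot x$ on the two branches are separated by 2. So, for one branch and one sign, $\pm g\cdot x\le-1/2$ throughout that branch. Keep this branch and put $g_t=\pm g/2$. Then (10) holds.
- *Failure: the minimum exceeds 3.* Restrict $V$ to the most populated interval of length $1/(2n)$ for the value $u\cdot x$. Pin $u$ and try again.

Let $G$ be the Gram matrix of the pinned tests in the current norm. By the Schur complement formula, a failure multiplies $\det(I+G)$ by more than 4. A new query cannot decrease this determinant. Hadamard's inequality and $q$ rank-one updates give
$$4^j\le\det(I+G)\le2^j\,(1+nR^2/\beta^2)^q.$$
Thus $j\lesssim qL$. Each success or failure shrinks $V$ by a factor $e^{O(L)}$, so $|V|\ge2^ne^{-O(qL^2)}$. For small $c$, the conditions $j<n$ and $|V|\ge2$ therefore hold throughout.

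Now define the 1-Lipschitz convex function
$$f(x)=\max_{t\le q}\,(g_t\cdot x-3t\beta).$$
By (10), every piece $t>s$ lies strictly below piece $s$ at $w_s$. So query $s$ can be answered from the first $s$ pieces, consistently with the final $f$. Every query has $f(w_s)\ge-4n\beta=-1/8$, whereas $f\le-1/4$ on $V$. The error is at least $1/8>\gamma$.

For boosting, let the class consist of the affine pieces increased by $1/4$, together with the constant edge function $\gamma$. The weak learning assumption then holds throughout $K$. At each query, the best edge is at least $1/8>\gamma$, so it comes from one of the pieces. All of these have nonpositive edge on $V$, so no convex combination of the answers succeeds. ∎

### Proof of Theorem 3

Give each internal node of a binary tree of depth $n$ its own coordinate, and put
$$K_n=\mathrm{conv}\Big\{\pm\sum_{t=1}^n\varepsilon_t\,e_{\varepsilon_1\dots\varepsilon_{t-1}}:\ \varepsilon\in\{\pm1\}^n\Big\}.$$
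The coordinate tests show that $S(K_n,1)\ge n$. Lemma 1 and Theorem 2 give the two lower bounds.

Suppose $j$ fixed tests are $\alpha$-shattered. Then $j\le4n/\alpha^2$. Define the mass of a node as the sum, over these tests, of their squared coordinates in its subtree. Call the node *heavy* if its mass exceeds $\alpha^2/(4n)$. Heavy nodes are closed under taking ancestors, and there are at most $4n^2j/\alpha^2$ of them.

In each generating vector of $K_n$, set the coordinates of the non-heavy nodes to zero. The deleted part has norm at most $\sqrt n$ and lies in a single subtree of mass at most $\alpha^2/(4n)$. So each test value changes by at most $\alpha/2$.

A nonzero truncated vector is determined by its last heavy node and two signs, so only $\mathrm{poly}(n/\alpha)$ distinct vectors remain. Their convex hull still shatters the $j$ tests at scale $\alpha/2$. By (8), $j\lesssim\sqrt{n\ln(n/\alpha)}/\alpha$. ∎
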